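\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{assm}{Assumption}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\dto}{\overset{d}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Dimensionality tests for large covariance matrices\\ with arbitrary numbers and sizes of groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

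\begin{document}
\maketitle

\begin{abstract}
We study tests for the dimension $d_0$ of the span of $q$ covariance matrices of order $p$. Mei, Wang and Yao proved a central limit theorem for a Gram determinant statistic when $d_0$ is fixed, the sample sizes are proportional to $p$, $q\to\infty$, $q=o(p^2)$ and eighth moments exist. We construct an exactly unbiased version of their statistic and prove its asymptotic normality, under the null and the alternative, without these restrictions. The number of groups may be fixed or grow arbitrarily fast, a group may contain only two observations, $d_0$ may diverge, and four moments suffice. The main requirement is a signal condition on the population Gram matrix. In regular Gaussian designs this condition is necessary as well as sufficient for the null limit. We also obtain the asymptotic power against general alternatives and give conditions under which it is locally minimax, including the constant.
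\end{abstract}

\tableofcontents

\section{Introduction}

Whether several populations share a covariance structure determines how far their data can be pooled. For independent populations with $p\times p$ covariance matrices $\Sigma_1,\ldots,\Sigma_q$, the high-dimensional literature has considered the following hypotheses:
\begin{itemize}
\item[(I)] equality of the matrices, in \cite{LC,ZLGY};
\item[(II)] their proportionality, in \cite{CLTZ};
\item[(III)] linear relations among them with known coefficients, in \cite{BHWZ};
\item[(IV)] the dimensionality hypothesis, that their linear span has a given dimension $d_0$, in \cite{MWY}.
\end{itemize}
Most of the work on (I)--(III) keeps $q$ fixed. A growing $q$ is allowed in \cite{DD} for the likelihood ratio test of (I), and in \cite{MWY0} for (I) and (II).

Hypothesis (IV) is due to Mei, Wang and Yao \cite{MWY}, and theirs is the only test of it that we know. Their statistic is the average of the principal minors of order $d_0+1$ of an estimated Gram matrix. Their main result \cite[Theorem 2.4]{MWY} is its asymptotic normality for fixed $d_0$, bounded operator norms and finite eighth moments, in the regime
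\begin{equation}\label{eq:old}
n_i\asymp p,\qquad q\to\infty,\qquad q=o(p^2),
\end{equation}
where $n_i$ is the size of the $i$th sample. This excludes both a few large groups and very many small ones. The upper bound on $q$ cannot be removed by a better proof, because the statistic is biased (Section \ref{ssec:comp}).

Our contributions are the following.
\begin{itemize}
\item[(a)] We estimate the same population quantity without bias and prove a central limit theorem under the null and the alternative (Theorem \ref{thm:AN}). It needs no part of (\ref{eq:old}), no bound on the operator norms and no moment beyond the fourth, and $d_0$ may grow. For fixed $d_0$ and a balanced, well-conditioned design, it applies whenever $p$ and the \emph{total} sample size diverge. In the regime (\ref{eq:old}) the asymptotic variance is that of \cite{MWY}.
\item[(b)] We find the exact range of the null limit in regular Gaussian designs with $n_i\asymp n$. It holds if and only if the $d_0$th eigenvalue of $(\tr\Sigma_i\Sigma_j)_{i,j}$ is of larger order than $p\sqrt q/n$ (Theorem \ref{thm:nec}).
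\item[(c)] We studentize the statistic and obtain its asymptotic power without the assumption of \cite{MWY} that only $o(q)$ groups violate the null (Theorems \ref{thm:var} and \ref{thm:pw}). In regular Gaussian designs with $n\to\infty$ and $p=o(n^2\sqrt q)$, no test has larger local worst-case power (Theorem \ref{thm:opt}).
\end{itemize}

The statistic multiplies estimates from two halves of the data and averages over splits. Products of two independent noisy copies of a matrix are used for spectral inference in \cite{CCF,BCLL}, and removing bias by avoiding repeated observations is familiar from \cite{CZZ,LC,KV}. The new technical step is a finite-sample expansion of the sum of minors whose constants do not depend on $p$, $q$, $n_i$ or $d_0$ (Theorem \ref{thm:lin}). It rests on a norm bound for a multiplication operator on an exterior algebra.

Section \ref{sec:main} contains the results and a comparison with \cite{MWY}. The proofs are in Appendices \ref{app:aux}--\ref{app:opt}. The paper is theoretical and reports no numerical study.

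\section{Main Results}\label{sec:main}

\subsection{Basic settings and assumptions}

For $i\in[q]=\{1,\ldots,q\}$ we observe $n_i\ge2$ independent copies $x_{i,1},\ldots,x_{i,n_i}$ of a centered vector $x_i\in\R^p$ with covariance matrix $\Sigma_i$. The samples are independent. Let $d$ be the dimension of the span of the $\Sigma_i$. Given $1\le d_0<q$, we test
\[
H_0:\ d=d_0\qquad\text{versus}\qquad H_1:\ d>d_0 .
\]
Throughout, $d\ge d_0$ and $k=d_0+1$. Limits are taken as $p\to\infty$, and $q$, $d_0$, the $n_i$ and the distributions may depend on $p$. We write $\|\cdot\|$ for operator and Euclidean norms, $\|\cdot\|_F$ for the Frobenius norm, and $c,C$ for positive constants that do not depend on $p$. Put
\[
g_i=\frac{\tr\Sigma_i^2}{n_i},\qquad v^2=\sum_{i=1}^q g_i^2,\qquad \tau_i=\frac{\|\Sigma_i\|^2}{n_i},\qquad \tau=\max_i\tau_i .
\]
The number $v$ is the noise level of the problem, and $\tau\le v$.

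\begin{assm}\label{A1}
We have $x_i=\Sigma_i^{1/2}z_i$, and the coordinates of $z_i$ are i.i.d.\ with mean $0$, variance $1$ and fourth moment $\nu_i$. Their fourth powers are uniformly integrable over $i$ and $p$, and no $\nu_i$ lies in $(1,1+c)$.
\end{assm}

\begin{assm}\label{A2}
$\sum_{i=1}^q n_i^{-2}\big(\tr\Sigma_i^4+d_0\|\Sigma_i\|^4\big)=o(v^2)$.
\end{assm}

Assumption \ref{A1} holds, for instance, if the coordinate laws come from a fixed finite set of laws with finite fourth moment. For fixed $d_0$, Assumption \ref{A2} is an averaged form of the usual condition $\tr\Sigma^4=o\{(\tr\Sigma^2)^2\}$ of \cite{CZZ}.

\subsection{The population Gram matrix}

Let $\cH$ be the space of symmetric $p\times p$ matrices with $\langle X,X'\rangle=\tr(XX')$, and let $G=(\langle\Sigma_i,\Sigma_j\rangle)_{i,j\le q}$. Unlike \cite{MWY}, we do not divide by $p$. Let $\lambda_1\ge\cdots\ge\lambda_q$ be the eigenvalues of $G$, with orthonormal eigenvectors $u_l$.

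For a square matrix $X$, let $e_s(X)$ be the sum of its principal minors of order $s$, with $e_0(X)=1$. We abbreviate
\[
e_s=e_s(G)=\sum_{|S|=s}\lambda_S,\qquad \lambda_S=\prod_{l\in S}\lambda_l .
\]
The quantity $M_p^{(s)}$ of \cite{MWY} is $p^{-s}\binom qs^{-1}e_s$. As observed there, $H_0$ is equivalent to $e_k=0$. Define
\begin{gather*}
\delta=\frac{e_k}{e_{d_0}},\qquad
\Delta=\sum_{l>d_0}\lambda_l=\min_{\dim \mathcal V=d_0}\ \sum_{i=1}^q{\rm dist}(\Sigma_i,\mathcal V)^2,\\
h_1=\sum_{l\le d_0}\frac1{\lambda_l},\qquad
h=\min\Big\{h_1,\ \frac{d_0\,e_{d_0-1}}{e_{d_0}}\Big\},\qquad \kappa=1+h\delta ,
\end{gather*}
where $\mathcal V$ ranges over subspaces of $\cH$. Thus $\Delta$ is the squared distance from the null, and $h$ is small when the first $d_0$ directions are well represented. We also need
\[
Q=\frac{\nabla e_k(G)}{e_{d_0}}=\sum_{l=1}^q(1-\pi_l)u_lu_l^\T,\qquad
\pi_l=\frac1{e_{d_0}}\sum_{|S|=d_0,\ S\ni l}\lambda_S .
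\]

\begin{lem}\label{lem:pop}
\begin{itemize}
\item[(i)] We have $e_{d_0-1}/e_{d_0}\le h$ and $\kappa\le d_0+1$. Either $h_1\le4h$ or $h\delta>d_0/16$.
\item[(ii)] We have $0\preceq Q\preceq I$, $\sum_l\pi_l=d_0$, $\pi_l\le h\lambda_l$ and $1-Q_{ii}\le hG_{ii}$.
\item[(iii)] We have $\Delta/(1+h_1\Delta)\le\delta\le\Delta$.
\item[(iv)] Under $H_0$, $Q$ is the projector onto $\ker G$, $h=h_1=e_{d_0-1}/e_{d_0}$ and $\kappa=1$.
\end{itemize}
\end{lem}

The proof is in Appendix \ref{app:pop}. Let $n_{ij}=n_in_j$ for $i\ne j$ and $n_{ii}=n_i(n_i-1)$. With $R_i=\sum_jQ_{ij}\Sigma_j$, set
\[
\sigma_0^2=4\sum_{i,j=1}^q\frac{Q_{ij}^2G_{ij}^2}{n_{ij}},\qquad
\sigma^2=\sigma_0^2+4\sum_{i=1}^q\frac{\Var(x_i^\T R_ix_i)}{n_i}.
\]
Under $H_0$ all $R_i$ vanish, so that $\sigma=\sigma_0$.

\begin{assm}\label{A3}
$\max_i g_i/n_i=o(v)$ and $\sigma_0\ge cv$.
\end{assm}

\begin{assm}[Signal condition]\label{A4}
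$hv\to0$.
\end{assm}

The first part of Assumption \ref{A3} says that no single observation dominates. It is automatic if $\min_in_i\to\infty$. For the second part, note that $\sigma_0^2\ge4\sum_iQ_{ii}^2g_i^2$ and $\sum_i(1-Q_{ii})=d_0$. It therefore holds if $d_0\max_ig_i^2\le v^2/4$, and also if the $g_i$ are of one order and $d_0\le(1-c)q$.

\subsection{The split-sample Gram matrix}

A \emph{split} $\omega$ divides each sample into a first part of size $m_i=\lfloor n_i/2\rfloor$ and a second part of size $m_i'=n_i-m_i$. Let $\widehat\Sigma_i$ and $\widehat\Sigma_i'$ be the averages of $x_{i,s}x_{i,s}^\T$ over the two parts. Define the nonsymmetric matrix
\[
\widehat G=\widehat G(\omega)=\big(\tr(\widehat\Sigma_i\widehat\Sigma_j')\big)_{i,j\le q}.
\]
The next result is not asymptotic. Its hypothesis is weaker than Assumption \ref{A1} and does not require independent coordinates.

\begin{thm}\label{thm:lin}
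Suppose that $\Var(x_i^\T Xx_i)\le L\tr\{(\Sigma_iX)^2\}$ for all $i$ and all $X\in\cH$. For every split and every $s$, we have $\E\,e_s(\widehat G)=e_s$. There are $c,C$ depending only on $L$ such that, if $hv\le c$, then
\begin{gather}
\E\Big\{\frac{e_k(\widehat G)}{e_{d_0}}-\delta-\tr Q(\widehat G-G)\Big\}^2
\le C\Big(\kappa^2hv^3+\kappa d_0\tau^2+d_0\sum_i\tau_i^2\Big),\label{eq:lin}\\
\Var\{e_{d_0}(\widehat G)/e_{d_0}\}\le Chv,\label{eq:rel0}\\
\Var\{e_k(\widehat G)/e_k\}\le C(hv+v/\delta)\qquad\text{if }\delta\ge v.\label{eq:rel1}
\end{gather}
\end{thm}

The proof is in Appendix \ref{app:lin}.

\subsection{The test statistic and its asymptotic properties}

Draw splits $\omega_1,\ldots,\omega_B$ uniformly, independently of each other and of the data, and put
\[
U_s=\frac1B\sum_{b=1}^Be_s\big(\widehat G(\omega_b)\big).
\]
We assume from now on that $B\to\infty$, at any rate. Since $e_s(\widehat G)$ is the coefficient of $x^s$ in $\det(I+x\widehat G)$, the minors need not be enumerated. Our main result is the following.

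\begin{thm}\label{thm:AN}
Let Assumptions \ref{A1}--\ref{A4} hold. If $\kappa$ is unbounded, suppose also that $\kappa^2hv\to0$ and $\kappa d_0\tau^2=o(v^2)$. Then $\E U_{d_0+1}=e_{d_0+1}$ and
\begin{equation}\label{eq:AN}
\frac{U_{d_0+1}-e_{d_0+1}}{e_{d_0}\,\sigma}\dto\cN(0,1).
\end{equation}
\end{thm}

By Lemma \ref{lem:pop}, $\kappa$ is bounded under $H_0$, under every alternative with $\Delta=O(1/h)$, and under all alternatives when $d_0$ is bounded. In these cases Assumptions \ref{A1}--\ref{A4} suffice.

Call the design \emph{balanced} if $\|\Sigma_i\|\le C$, $\tr\Sigma_i\ge cp$ and $n\le n_i\le Cn$ for all $i$, where $n=\min_in_i$.

\begin{cor}\label{cor:bal}
Let Assumption \ref{A1} hold in a balanced design with $d_0\le(1-c)q$ and $d_0=o(p^2)$. Then $v\asymp p\sqrt q/n$, and Assumptions \ref{A2}--\ref{A4} reduce to $hp\sqrt q/n\to0$.

In particular, let $d_0$ be fixed and $\liminf M_p^{(d_0)}>0$. Then (\ref{eq:AN}) holds under $H_0$ and $H_1$ for all sequences $q>d_0$ and $n\ge2$ with $nq\to\infty$.
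\end{cor}

Both results are proved in Appendix \ref{app:AN}. The signal condition cannot be weakened. Call a balanced design \emph{regular Gaussian} if the populations are Gaussian, $\Sigma_i\succeq cI$ for all $i$, and $d_0$ is fixed.

\begin{thm}\label{thm:nec}
Consider a regular Gaussian design under $H_0$, with arbitrary $q>d_0$ and $n\ge2$. Then (\ref{eq:AN}) holds if and only if
\[
\frac{n\,\lambda_{d_0}}{p\sqrt q}\to\infty .
\]
\end{thm}

The proof is in Appendix \ref{app:nec}.

We turn to variance estimation. Unless $q$ is large compared with $d_0$, the unknown matrix $Q$ affects $\sigma_0$. We avoid estimating $Q$ by using the variation between splits, in the spirit of half-sample replication \cite{McC}. Small groups require a correction. Put
\begin{gather*}
\rho_i=\frac4{n_i(n_i-1)}-\frac1{m_im_i'},\qquad
\widehat\chi=\frac23\sum_{i=1}^q\frac{\rho_i}{n_i(n_i-1)}\sum_{s\ne t}(x_{i,s}^\T x_{i,t})^4,\\
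\widehat V=\frac1B\sum_{b=1}^B\big\{e_k(\widehat G(\omega_b))-U_k\big\}^2+U_{d_0}^2\,\widehat\chi,\qquad
T_p=U_k/\widehat V^{1/2}.
\end{gather*}

\begin{thm}\label{thm:var}
Let Assumptions \ref{A1}--\ref{A4} hold and let $\Delta=O(v)$. Then $\widehat V/(e_{d_0}\sigma_0)^2\to1$ in probability, and $T_p-\Delta/\sigma_0\dto\cN(0,1)$. In particular, $T_p\dto\cN(0,1)$ under $H_0$.
\end{thm}

The proof is in Appendix \ref{app:var}. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. The resulting test of asymptotic level $\alpha\in(0,1)$ is
\begin{equation}\label{eq:test}
\text{reject $H_0$ when }U_k>z_\alpha\widehat V^{1/2}.
\end{equation}

\begin{rem}
As in \cite{MWY}, the means are taken to be zero. If they are unknown and $n_i\ge4$, the test can be applied to the differences $(x_{i,2s}-x_{i,2s-1})/\sqrt2$. These again satisfy Assumption \ref{A1}, but the sample sizes are halved.
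\end{rem}

\subsection{The analysis of power}

\begin{thm}\label{thm:pw}
Under Assumptions \ref{A1}--\ref{A4}, the test (\ref{eq:test}) rejects with probability
\[
\Phi(\Delta/\sigma_0-z_\alpha)+o(1).
\]
Its power tends to one if and only if $\Delta/v\to\infty$, or equivalently $\delta/v\to\infty$.
\end{thm}

This is proved in Appendix \ref{app:var}. There is no condition on $\kappa$ or on the number of groups that depart from the null. The next theorem shows that the power formula is locally the best possible. A star marks quantities computed from alternative matrices $\Sigma_i^*$.

\begin{thm}\label{thm:opt}
Let $(\Sigma_i)$ satisfy $H_0$ in a regular Gaussian design with $hv\to0$, $n\to\infty$ and $p=o(n^2\sqrt q)$. For $\gamma>0$, let $\mathcal A_\gamma$ be the class of sequences of Gaussian alternatives such that
\[
\max_i\|\Sigma_i^*-\Sigma_i\|\to0,\qquad \sum_i\|\Sigma_i^*-\Sigma_i\|_F^2=O(v),\qquad \Delta^*/\sigma_0\to\gamma .
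\]
\begin{itemize}
\item[(i)] Along every member of $\mathcal A_\gamma$, the power of (\ref{eq:test}) tends to $\Phi(\gamma-z_\alpha)$.
\item[(ii)] Consider any sequence of tests with rejection probability at most $\alpha+o(1)$ at $(\Sigma_i)$. Along some member of $\mathcal A_\gamma$, its power is at most $\Phi(\gamma-z_\alpha)+o(1)$.
\end{itemize}
\end{thm}

The tests in (ii) may use the null matrices $\Sigma_i$. The proof, in Appendix \ref{app:opt}, uses the second moment method, as Cai and Ma \cite{CM} did for the one-sample identity hypothesis. For that hypothesis, a sharp power bound under a Gaussian orthogonal prior was obtained in \cite{HPT}. Our prior is a many-sample analogue, projected by $Q$.

\begin{example}[One outlier, growing $d_0$]
We extend the banded example of \cite{MWY}. Let $P_l$ have entries $1\{|s-t|=l\}$, and let $\Lambda_l=I+P_l/4$ for $l\le d_0<p/2$. Take $q=md_0$ Gaussian groups of size $n$, with $m\ge2$ groups for each $\Lambda_l$. Then add $wP_{d_0+1}$, with $|w|\le1/8$, to the covariance matrix of the last group.

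The Gram matrix of the $\Lambda_l$ is at least $(p/16)I$. Let $h_-$ be the value of $h_1$ for the first $q-1$ groups. By interlacing, $h\le h_-\le Cd_0^2/(pq)$. So all assumptions hold as soon as
\[
d_0^2=o(n\sqrt q).
\]
This permits $d_0=o(p^{3/4})$ when $n\asymp q\asymp p$, and $d_0=o(q^{1/4})$ when $n=2$. For $w\ne0$, separating the minors that contain the last group gives
\[
\frac1\delta=\frac{m}{m-1}\cdot\frac1{2w^2(p-d_0-1)}+h_- .
\]
Hence the power tends to one exactly when $nw^2/\sqrt q\to\infty$. This rate does not depend on $d_0$.
\end{example}

\subsection{Comparison with the dimensionality test in \cite{MWY}}\label{ssec:comp}

\emph{A signal condition is also needed in \cite{MWY}.} Their Theorem 2.4 is stated under $M_p^{(d_0)}>0$, but positivity alone is not enough. Take Gaussian data with $n_i=q=p$ and $d_0=2$. Let $\Sigma_i=I$ for $i<q$, and $\Sigma_q=I+{\rm diag}(\epsilon,0,\ldots,0)$. For fixed $p$ and $\epsilon\downarrow0$, their normalizing constant tends to zero, while their statistic tends to a nonzero polynomial in Gaussian variables. If $\epsilon=\epsilon_p$ decreases fast enough, the ratio is therefore not tight. We read their theorem with $\liminf M_p^{(d_0)}>0$, and with bounds on eighth moments and on $p/n_i$ that are uniform in $i$ and $p$.

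\emph{Their setting is contained in ours.} Under their conditions Assumption \ref{A1} holds, since their fourth moment is a common constant. Moreover $\max_ig_i=O(1)$, $v^2\asymp q$ and $h=O(1/(pq))$, and the sum in Assumption \ref{A2} is $O(q/p)$. Thus Assumptions \ref{A2}--\ref{A4} hold, and $q=o(p^2)$ has not been used.

In their notation $v^2=q\beta_p$, and $\sigma_0^2\sim4v^2$ because $\|I-Q\|_F^2\le d_0$. Their matrix $\boldsymbol R_i$ equals $\frac q{q-d_0}M_p^{(d_0)}R_i$. It follows that $p^{-k}\binom qk^{-1}U_k$ has the same asymptotic variance as their estimator of $M_p^{(k)}$.

\emph{Their statistic needs a bound on $q$.} Take Gaussian data with $d_0=1$, $\Sigma_i=I$ and $n_i=n\ge4$. Their Gram estimator has unbiased entries and independent diagonal entries. Each $2\times2$ principal minor thus has mean equal to minus the variance of an off-diagonal entry, namely $-p^{-2}\{4p/n+2p(p+1)/n^2\}$. The standardized statistic of their Theorem 2.4 therefore has mean exactly
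\[
-\sqrt q\,\Big(\frac1p+\frac{p+1}{2pn}\Big).
\]
It is a polynomial of degree eight in Gaussian variables. By fact (F3) in Appendix \ref{app:aux}, it can converge to $\cN(0,1)$ only if this mean tends to zero, that is, only if $q=o(\min\{n,p\}^2)$. In the same example, (\ref{eq:AN}) holds whenever $nq\to\infty$.

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

We use four standard facts.
\begin{itemize}
\item[(F1)] Suppose that, in a martingale difference array, the sum of fourth moments tends to $0$ and the sum of conditional variances tends in probability to a constant $s^2$. Then the row sums converge in law to $\cN(0,s^2)$ \cite[Section 3.2]{HH}.
\item[(F2)] For independent centered variables $y_s$ and $r\ge2$, Burkholder's inequality \cite[Theorem 2.10]{HH} and Minkowski's inequality give
\[
\Big\|\sum_sa_sy_s\Big\|_{L^r}^2\le C_r\sum_sa_s^2\|y_s\|_{L^r}^2,\qquad
\Big\|\sum_{s<t}a_{st}y_sy_t\Big\|_{L^r}^2\le C_r\sum_{s<t}a_{st}^2\|y_s\|_{L^r}^2\|y_t\|_{L^r}^2 .
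\]
\item[(F3)] A polynomial $f$ of degree at most $m$ in Gaussian variables satisfies $\E f^4\le9^m(\E f^2)^2$ \cite[Chapter 5]{Jan}. By the Paley--Zygmund inequality, $\P(f^2\ge\E f^2/2)\ge9^{-m}/4$. A tight sequence of such polynomials is therefore bounded in $L^4$.
\item[(F4)] A standard Gaussian element $H$ of $\cH$ satisfies $\P\{\|H\|>C(\sqrt p+x)\}\le4e^{-x^2}$ for $x>0$ \cite[Corollary 4.4.8]{Ver}.
\end{itemize}
Since $0\preceq Q\preceq I$, the symmetric matrix $(Q_{ij}^2)$ has row sums at most one. Hence
\begin{equation}\label{eq:schur}
\sum_{i,j}Q_{ij}^2y_iy_j'\le\|y\|\,\|y'\|\qquad(y,y'\in\R^q).
\end{equation}
In particular $\sigma_0^2\le8v^2$.

Let $\cC_i$ be the covariance operator of $x_ix_i^\T$ on $\cH$, and let $c_{ij}=\tr(\cC_i\cC_j)$. Let $\cS_iX=\Sigma_iX\Sigma_i$. Then
\[
\|\cS_i\|=\|\Sigma_i\|^2,\qquad \tr(\cS_i\cS_j)=\tfrac12\big[G_{ij}^2+\tr\{(\Sigma_i\Sigma_j)^2\}\big],\qquad \|\cS_i\|_F\le G_{ii}.
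\]

\begin{lem}\label{lem:mom}
Let Assumption \ref{A1} hold and put $f_i=(\tr\Sigma_i^4)^{1/2}$. Then $\cC_i\preceq C\cS_i$, $c_{ij}\le CG_{ii}G_{jj}$, and
\[
|c_{ij}-2G_{ij}^2|\le C(f_iG_{jj}+G_{ii}f_j),\qquad
|\E(x_{i,1}^\T x_{i,2})^4-3G_{ii}^2|\le Cf_i^2 .
\]
The variables $(x_{i,1}^\T x_{i,2})^4/G_{ii}^2$, for $G_{ii}>0$, are uniformly integrable.
\end{lem}

\begin{proof}
The variance formula for quadratic forms reads $\cC_i=2\cS_i+(\nu_i-3)\mathcal D_i$, where $\langle X,\mathcal D_iX\rangle=\sum_s(\Sigma_i^{1/2}X\Sigma_i^{1/2})_{ss}^2$. Here $0\preceq\mathcal D_i\preceq\cS_i$ and $\|\mathcal D_i\|_F^2=\sum_{s,t}(\Sigma_i)_{st}^4\le f_i^2$. Also $\tr\{(\Sigma_i\Sigma_j)^2\}\le f_if_j$ and $f_i\le G_{ii}$. This gives the claims on $\cC_i$ and $c_{ij}$.

Conditioning on one of the two observations gives
\[
\E(x_{i,1}^\T x_{i,2})^4=3\E\|\Sigma_iz_i\|^4+(\nu_i-3)\sum_s\E(\Sigma_iz_i)_s^4 .
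\]
We have $\E\|\Sigma_iz_i\|^4=G_{ii}^2+O(f_i^2)$, and the last sum is at most $C\sum_s(\Sigma_i^2)_{ss}^2\le Cf_i^2$.

Finally, replace all coordinates of the $z$'s by their centered truncations at a large fixed level. By (F2), this changes $x_{i,1}^\T x_{i,2}/G_{ii}^{1/2}$ by a uniformly small amount in $L^4$, and the result is bounded in $L^8$. Uniform integrability follows.
\end{proof}

Index all observations by a single letter $a$. For $a$ in group $i$, put $\xi_a=x_ax_a^\T-\Sigma_i$. Let $\eta_a$ be the vector with coordinates $z_{a,s}z_{a,t}$ for $s<t$ and, if $\nu_i>1$, also $(z_{a,s}^2-1)/\sqrt{\nu_i-1}$. Then $\eta_a$ is centered with identity covariance, and $\xi_a=\mathcal J_i\eta_a$ for a linear map with $\mathcal J_i\mathcal J_i^\T=\cC_i$. Write $\eta=(\eta_a)_a$. The next lemma is of the type proved by de Jong \cite{dJ}, with a linear term added.

\begin{lem}\label{lem:clt}
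Let Assumption \ref{A1} hold. Let $W=\langle\ell,\eta\rangle+\langle\eta,K\eta\rangle$, where $K$ is a symmetric block matrix with $K_{aa}=0$. Put $\iota_a=\|\ell_a\|^2+\sum_{a'}\|K_{aa'}\|_F^2$, and suppose that
\begin{equation}\label{eq:cltcond}
\sum_a\iota_a=O(1),\qquad\max_a\iota_a\to0,\qquad\|K\|\to0 .
\end{equation}
If $\Var W\to s^2$, then $W\dto\cN(0,s^2)$.
\end{lem}

\begin{proof}
In the definition of $\eta_a$, replace each factor of $z_{a,s}z_{a,t}$, and each coordinate $(z_{a,s}^2-1)/\sqrt{\nu_i-1}$, by its centered truncation at a fixed level. The resulting changes in different coordinates are uncorrelated. By Assumption \ref{A1}, their variances are uniformly small when the level is large. As $K_{aa}=0$ and $\sum_a\iota_a=O(1)$, the change in $W$ is uniformly small in $L^2$.

It thus suffices to treat the truncated vector, still called $\eta$, along a subsequence on which $\Var W$ converges. By (F2), $\E\langle y,\eta\rangle^4\le C\|y\|^4$ for all $y$. Hence $\E\|X\eta\|^4\le C\|X\|_F^4$ for all matrices $X$.

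Let $K_-$ be the strictly lower block triangular part of $K$. We claim that $\|K_-\|\to0$. This follows from Macaev's theorem on triangular truncation (see \cite{GK}), and we recall the classical argument for the Schatten norm $\|\cdot\|_4$. Write $2K_-=K+\mathrm iK'$ with $K'$ Hermitian. The real part of $\tr K_-^4=0$ gives
\[
\tr K^4+\tr K'^4=4\tr(K^2K'^2)+2\tr(KK'KK')\le6\|K\|_4^2\|K'\|_4^2 .
\]
So $\|K'\|_4\le\sqrt6\|K\|_4$, and $\|K_-\|\le2\|K\|_4\le2(\|K\|\,\|K\|_F)^{1/2}\to0$.

With $y=\ell+2K_-\eta$, the sum $W=\sum_a\langle y_a,\eta_a\rangle$ is a sum of martingale differences, and
\[
\sum_a\E\langle y_a,\eta_a\rangle^4\le C\sum_a\E\|y_a\|^4\le C\sum_a\iota_a^2\to0 .
\]
The matrix $D=\Cov(\eta)$ is block diagonal and bounded in norm. With $X=K_-^\T DK_-$, the sum of conditional variances is
\[
\langle y,Dy\rangle=\langle\ell,D\ell\rangle+4\langle K_-^\T D\ell,\eta\rangle+4\langle\eta,X\eta\rangle .
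\]
Its mean is $\Var W$. Treating the diagonal and off-diagonal blocks of $X$ separately, we bound its variance by
\[
C\Big\{\|K_-\|^2\|\ell\|^2+\|X\|_F^2+\sum_a(\tr X_{aa})^2\Big\}\le C\|K_-\|^2\sum_a\iota_a+C\sum_a\iota_a^2\to0 .
\]
Now apply (F1).
\end{proof}

For a split $\omega$, put $E_i=\widehat\Sigma_i-\Sigma_i$ and $E_i'=\widehat\Sigma_i'-\Sigma_i$. Then
\begin{equation}\label{eq:LY}
\tr Q(\widehat G-G)=\sum_i\langle R_i,E_i+E_i'\rangle+Y(\omega),\qquad Y(\omega)=\sum_{i,j}Q_{ij}\langle E_i,E_j'\rangle .
\end{equation}
The average of $Y(\omega)$ over all splits is $\overline Y=\sum_{a\ne a'}Q_{ij}n_{ij}^{-1}\langle\xi_a,\xi_{a'}\rangle$, where $i,j$ are the groups of $a,a'$. If two splits $\omega,\widetilde\omega$ divide group $i$ into $(I_i^1,I_i^2)$ and $(\widetilde I_i^1,\widetilde I_i^2)$, put
\[
o_i^{st}=\frac{|I_i^s\cap\widetilde I_i^t|}{|I_i^s|\,|\widetilde I_i^t|}.
\]
We often use that $m_i,m_i'\ge n_i/3$.

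\begin{lem}\label{lem:Y}
Under Assumptions \ref{A1} and \ref{A2}, for all fixed splits,
\begin{gather}
\Cov(Y(\omega),Y(\widetilde\omega))=\sum_{i,j}Q_{ij}^2c_{ij}(o_i^{11}o_j^{22}+o_i^{12}o_j^{21}),\label{eq:covY}\\
\Var Y(\omega)=\sum_{i,j}\frac{Q_{ij}^2c_{ij}}{m_im_j'}\le Cv^2,\label{eq:varY}\\
\Cov(Y(\omega),\overline Y)=\Var\overline Y=2\sum_{i,j}\frac{Q_{ij}^2c_{ij}}{n_{ij}}=\sigma_0^2+o(v^2).\label{eq:varYbar}
\end{gather}
If Assumption \ref{A3} also holds, then $Y(\omega)/v$ and $\overline Y/v$ satisfy (\ref{eq:cltcond}) with $\ell=0$, uniformly in $\omega$.
\end{lem}

\begin{proof}
The variables $\langle\xi_a,\xi_{a'}\rangle$, indexed by unordered pairs, are centered and uncorrelated with variances $c_{ij}$. This gives the exact formulas. The estimates follow from Lemma \ref{lem:mom} and (\ref{eq:schur}), because $\sum_if_i^2/n_i^2=o(v^2)$.

Write $(E_i)_i=\mathcal J\eta$ and $(E_i')_i=\mathcal J'\eta$. Then $\|\mathcal J\|^2,\|\mathcal J'\|^2\le C\tau$. The matrix $K$ of $Y(\omega)/v$ is the symmetric part of $\mathcal J^\T(Q\otimes I)\mathcal J'/v$. Its diagonal blocks vanish, since the two parts of a split are disjoint. Also $\|K\|\le C\tau/v\to0$ and $\|K_{aa'}\|_F^2\le CQ_{ij}^2g_ig_j/(n_in_jv^2)$. Hence $\iota_a\le Cg_i/(n_iv)$ and $\sum_a\iota_a\le C$. These bounds are preserved by averaging over $\omega$.
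\end{proof}

\section{Proof of Lemma \ref{lem:pop}}\label{app:pop}

(i) Every set $S$ of size $d_0-1$ misses some $l\in[d_0]$, and then $\lambda_S=\lambda_{S\cup\{l\}}/\lambda_l$. Summing gives $e_{d_0-1}\le h_1e_{d_0}$, and so $e_{d_0-1}/e_{d_0}\le h$. Put $\delta_-=e_{d_0}/e_{d_0-1}$. By Newton's inequalities the ratios $e_{s+1}/e_s$, $s\le d$, are nonincreasing. Thus $h\delta\le d_0\delta/\delta_-\le d_0$.

Suppose that $h_1>4h$ and $h\delta\le d_0/16$. Then $h=d_0/\delta_-$ and $\delta\le\delta_-/16$. On the circle $|x|=\delta_-/4$, the monotonicity of the ratios gives
\[
|e_sx^{q-s}|\le4^{-|s-d_0|}\,|e_{d_0}x^{q-d_0}| .
\]
Since $2\sum_{s\ge1}4^{-s}<1$, Rouch\'e's theorem shows that $\prod_l(x+\lambda_l)=\sum_se_sx^{q-s}$ has exactly $d_0$ zeros outside this circle. So $\lambda_{d_0}>\delta_-/4$ and $h_1<4h$, a contradiction.

(ii) The number $\pi_l$ is the probability that $l\in S$, when a $d_0$-set $S$ is drawn with probability $\lambda_S/e_{d_0}$. This gives the first two claims. Further, $\pi_l\le\lambda_le_{d_0-1}/e_{d_0}\le h\lambda_l$, so that $I-Q\preceq hG$.

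(iii) Every $k$-set contains an index larger than $d_0$, so $e_k\le\Delta e_{d_0}$. Every $d_0$-set other than $[d_0]$ misses an element of $[d_0]$, so $e_{d_0}\le\lambda_{[d_0]}+h_1e_k$. Multiplying by $\Delta$ and using $\lambda_{[d_0]}\Delta\le e_k$ gives $\Delta e_{d_0}\le(1+h_1\Delta)e_k$.

(iv) Under $H_0$, the only $d_0$-set with $\lambda_S>0$ is $[d_0]$, and the claims follow from the definitions. \qed

\section{Proof of Theorem \ref{thm:lin}}\label{app:lin}

Let $N=\dim\cH$, and identify $\R^q\otimes\cH$ with the $q\times N$ matrices. Let $M,E,E',R$ have rows $\Sigma_i,E_i,E_i',R_i$. Then $G=MM^\T$, $R=QM$ and $\widehat G=(M+E)(M+E')^\T$.

Give $\mathfrak A_j=\bigwedge^j\R^q\otimes\bigwedge^j\cH$ its usual inner product, in which ordered wedges of orthonormal vectors are orthonormal. The product $(u\otimes\phi)(u'\otimes\phi')=(u\wedge u')\otimes(\phi\wedge\phi')$ makes $\bigoplus_j\mathfrak A_j$ a commutative algebra. For $A\in\mathfrak A_1$ with rows $A_i$, its $j$th power in this algebra divided by $j!$ is the compound matrix
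\[
A^{[j]}=\sum_{i_1<\cdots<i_j}(\varepsilon_{i_1}\wedge\cdots\wedge\varepsilon_{i_j})\otimes(A_{i_1}\wedge\cdots\wedge A_{i_j}),
\]
where $(\varepsilon_i)$ is the standard basis of $\R^q$. The Cauchy--Binet and binomial formulas give
\begin{equation}\label{eq:CB}
e_k(AA'^\T)=\langle A^{[k]},A'^{[k]}\rangle,\qquad (M+E)^{[k]}=\sum_{j=0}^k\Gamma_jE^{[j]},
\end{equation}
where $\Gamma_j:\mathfrak A_j\to\mathfrak A_k$ is multiplication by $M^{[k-j]}$. The $2q$ rows of $E$ and $E'$ are independent and centered. So $\E E^{[j]}=0$ for $j\ge1$, and $\E e_k(\widehat G)=\|M^{[k]}\|^2=e_k$. The same argument applies to minors of any order.

Write $M=\sum_{l\le d}\lambda_l^{1/2}u_l\otimes\phi_l$, where $(\phi_l)_{l\le N}$ is an orthonormal basis of $\cH$. With $u_S,\phi_S$ denoting ordered wedges, $M^{[r]}=\sum_{S\subset[d],\,|S|=r}\lambda_S^{1/2}u_S\otimes\phi_S$. The key estimate is the following.

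\begin{lem}\label{lem:Gamma}
For $1\le j\le k$,
\[
\|\Gamma_j\|^2\le16^j\,\kappa\,e_{d_0}\frac{h^{j-1}}{(j-1)!}.
\]
\end{lem}

\begin{proof}
Let $r=k-j$ and $X=\sum_{I,J}X_{I,J}\,u_I\otimes\phi_J\in\mathfrak A_j$. For $k$-sets $I^+,J^+$,
\begin{equation}\label{eq:coord}
(\Gamma_jX)_{I^+,J^+}=\sum_{S\subset I^+\cap J^+,\ |S|=r}\pm\lambda_S^{1/2}X_{I^+\setminus S,\,J^+\setminus S}.
\end{equation}

\emph{Case $h_1>4h$.} Here $h=d_0e_{d_0-1}/e_{d_0}$, and $k\le16\kappa$ by Lemma \ref{lem:pop}(i). The sum (\ref{eq:coord}) has at most $\binom kj$ terms. The Cauchy--Schwarz and Newton inequalities give
\[
\|\Gamma_j\|^2\le\binom kje_r\le\frac{k\,d_0^{j-1}}{j!}\,e_{d_0}\Big(\frac{e_{d_0-1}}{e_{d_0}}\Big)^{j-1}\le16\kappa\,e_{d_0}\frac{h^{j-1}}{j!}.
\]

\emph{Case $h_1\le4h$.} For any set $S$, write $S_1=S\cap[d_0]$ and $S_2=S\setminus[d_0]$. Let $e_s[S]$ be the $s$th elementary symmetric polynomial of $(\lambda_l)_{l\in S}$. Write $e_s^{(1)}$ and $e_s^{(2)}$ for its values at $S=[d_0]$ and $S=[q]\setminus[d_0]$.

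Apply the Cauchy--Schwarz inequality to (\ref{eq:coord}) with the positive weights
\[
w(S)=\frac{\lambda_{S_1}}{e_{r-b}[I_1^+]}\binom{|I_2^+|}{b}^{-1},\qquad b=|S_2| .
\]
For each $b$ these weights sum to at most one. Since $|I_2^+|-j\le b\le|I_2^+|$, their total is at most $j+1$. Summing over $I^+,J^+$ and writing $I=I^+\setminus S$ and $a=|I_1|$, we get
\[
\|\Gamma_j\|^2\le(j+1)\max_{|I|=j}\ \sum_{S\cap I=\emptyset,\ |S|=r}\lambda_{S_2}\binom{b+j-a}{b}e_{r-b}[S_1\cup I_1].
\]
Fix $b$. The sum of $\lambda_{S_2}$ over $S_2$ is at most $e_b^{(2)}$. An $(r-b)$-subset of $[d_0]$ lies in at most $\binom{d_0-r+b}{a}\le\binom{b+j}a$ of the sets $S_1\cup I_1$. So the sum of $e_{r-b}[S_1\cup I_1]$ over $S_1$ is at most $\binom{b+j}ae_{r-b}^{(1)}$. Since $\binom{b+j-a}b\binom{b+j}a=\binom ja\binom{b+j}j$ and $(j+1)\binom ja\le4^j$,
\begin{equation}\label{eq:mid}
\|\Gamma_j\|^2\le4^j\sum_{b=0}^r\binom{b+j}{j}e_{r-b}^{(1)}e_b^{(2)} .
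\end{equation}
Next, for $0\le s\le d_0$ and $i\ge0$,
\[
\binom{d_0-s}{i}e_s^{(1)}=\sum_{\substack{S,V\subset[d_0]\text{ disjoint}\\|S|=s,\ |V|=i}}\frac{\lambda_{S\cup V}}{\lambda_V}\le e_{s+i}^{(1)}\frac{h_1^i}{i!}.
\]
Take $s=r-b$, so that $d_0-s=b+j-1$, and use $\binom{b+j}j=\binom{b+j-1}j+\binom{b+j-1}{j-1}$. Then (\ref{eq:mid}) yields
\[
\|\Gamma_j\|^2\le4^j\Big\{\frac{h_1^j}{j!}e_k+\frac{h_1^{j-1}}{(j-1)!}e_{d_0}\Big\}\le4^j(1+h_1\delta)\,e_{d_0}\frac{h_1^{j-1}}{(j-1)!}.
\]
The claim follows from $h_1\le4h$.
\end{proof}

We now prove the three inequalities of the theorem. Constants depend only on $L$.

\emph{Step 1: covariances of compound matrices.} We have $\Cov(E_i)\preceq3L\cS_i/n_i$. The operator $\Cov(E^{[j]})$ is block diagonal with respect to the row sets $I$. Its block at $I$ is $\mathcal W\{\bigotimes_{i\in I}\Cov(E_i)\}\mathcal W^\T$, where the wedge map $\mathcal W:\cH^{\otimes j}\to\bigwedge^j\cH$ has $\|\mathcal W\|^2=j!$. Therefore
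\[
\|\Cov(E^{[j]})\|\le j!\,(C\tau)^j,\qquad
\|\Cov(E^{[j]})\|_F^2\le(j!)^2C^{2j}\sum_{|I|=j}\prod_{i\in I}g_i^2\le j!\,(Cv)^{2j}.
\]
Let $\mathcal K_j=\Cov(\Gamma_jE^{[j]})$. By Lemma \ref{lem:Gamma}, after enlarging $C$,
\begin{equation}\label{eq:Kj}
\|\mathcal K_j\|_F\le C^j\kappa e_{d_0}v(hv)^{j-1},\qquad \|\mathcal K_j\|\le C^j\kappa e_{d_0}\tau(h\tau)^{j-1}.
\end{equation}
The same bounds hold for $\mathcal K_j'=\Cov(\Gamma_jE'^{[j]})$. We choose $c$ in the theorem so that $Chv\le1/2$.

\emph{Step 2: terms of higher order.} By (\ref{eq:CB}),
\begin{equation}\label{eq:F}
e_k(\widehat G)=\sum_{j,l=0}^kF_{jl},\qquad F_{jl}=\langle\Gamma_jE^{[j]},\Gamma_lE'^{[l]}\rangle .
\end{equation}
These terms are orthogonal in $L^2$. For $j,l\ge1$ we have $\E F_{jl}^2=\tr(\mathcal K_j\mathcal K_l')$, $\E F_{j0}^2\le e_k\|\mathcal K_j\|$ and $\E F_{0l}^2\le e_k\|\mathcal K_l'\|$. Summing the geometric series from (\ref{eq:Kj}), we obtain
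\begin{equation}\label{eq:high}
\sum_{\max(j,l)\ge2}\frac{\E F_{jl}^2}{e_{d_0}^2}\le C(\kappa^2hv^3+\kappa h\delta\tau^2)\le C(\kappa^2hv^3+\kappa d_0\tau^2).
\end{equation}
Including the terms with $\max(j,l)=1$ gives
\[
\Var e_k(\widehat G)\le C\{(\kappa e_{d_0}v)^2+e_k\,\kappa e_{d_0}v\}.
\]
Since $\kappa e_{d_0}v/e_k=v/\delta+hv$, this proves (\ref{eq:rel1}).

For (\ref{eq:rel0}) with $d_0\ge2$, apply (\ref{eq:rel1}) with $d_0-1$ in place of $d_0$. This does not increase $h$, by Newton's inequalities, and it replaces $1/\delta$ by $e_{d_0-1}/e_{d_0}\le h$. For $d_0=1$ we have directly $\Var e_1(\widehat G)\le C(v^2+e_1\tau)$, and $1/e_1\le h$.

\emph{Step 3: the linear terms.} The term $F_{10}$ is the part of $e_k(G+EM^\T)$ that is linear in $E$. Hence $F_{10}=e_{d_0}\langle R,E\rangle$, and likewise $F_{01}=e_{d_0}\langle R,E'\rangle$. In particular $e_{d_0}R=\Gamma_1^\T M^{[k]}$, so Lemma \ref{lem:Gamma} gives
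\begin{equation}\label{eq:Rnorm}
\|R\|_F^2\le16\kappa\delta .
\end{equation}

\emph{Step 4: the bilinear term.} We have $F_{11}=e_{d_0}\langle E,\cT E'\rangle$, where $\cT=\Gamma_1^\T\Gamma_1/e_{d_0}$ has norm at most $16\kappa$. Let $S$ be the random $d_0$-set of Appendix \ref{app:pop}, and set $\pi_m=0$ for $m>d$. By (\ref{eq:coord}), $\cT=\cT_0+\cT_1$. Here $\cT_0$ is diagonal in the basis $(u_l\otimes\phi_m)$, with entries $\P(l\notin S,\,m\notin S)$. The operator $\cT_1$ only connects $u_l\otimes\phi_l$ with $u_m\otimes\phi_m$ for $l\ne m$, with entries
\[
t_{lm}=\frac{\sqrt{\lambda_l\lambda_m}}{e_{d_0}}\;e_{d_0-1}\big[[q]\setminus\{l,m\}\big]\in[0,\sqrt{\pi_l\pi_m}\,].
\]
With $y=\sum_{l\le d}\pi_l^{1/2}u_l\otimes\phi_l$, it follows that
\[
\|\cT_1\|_F^2\le\sum_{l\ne m}t_{lm}\sqrt{\pi_l\pi_m}\le\langle y,\cT y\rangle\le16\kappa d_0 .
\]
The operator $Q\otimes I-\cT_0$ is diagonal with entries $\P(l\notin S,\,m\in S)\le\pi_m$. So $0\preceq Q\otimes I-\cT_0\preceq I\otimes\Pi$, where $\Pi=\sum_m\pi_m\phi_m\phi_m^\T$ satisfies $\|\Pi\|_F^2\le d_0$.

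Let $\cS=\bigoplus_i\cS_i/n_i$. For every symmetric operator $\mathcal X$, we have $\E\langle E,\mathcal XE'\rangle^2\le C\|\cS^{1/2}\mathcal X\cS^{1/2}\|_F^2$. The Frobenius norm is monotone on positive semidefinite operators. Hence
\begin{equation}\label{eq:bil}
\E\{F_{11}/e_{d_0}-Y(\omega)\}^2\le C\Big(\kappa d_0\tau^2+d_0\sum_i\tau_i^2\Big).
\end{equation}
This step does not use $hv\le c$. Combining (\ref{eq:LY}), (\ref{eq:high}), Step 3 and (\ref{eq:bil}) proves (\ref{eq:lin}). \qed

\section{Proofs of Theorem \ref{thm:AN} and Corollary \ref{cor:bal}}\label{app:AN}

\begin{proof}[Proof of Theorem \ref{thm:AN}]
Theorem \ref{thm:lin} applies by Lemma \ref{lem:mom} and gives unbiasedness. The right side of (\ref{eq:lin}) is $o(v^2)$. Writing $W(\omega)=\tr Q(\widehat G(\omega)-G)$, we have
\[
\frac{U_k-e_k}{e_{d_0}}=\frac1B\sum_bW(\omega_b)+o_P(v).
\]
By (\ref{eq:LY}), the average of $W(\omega)$ over all splits is
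\[
\overline W=\sum_a\frac2{n_i}\langle R_i,\xi_a\rangle+\overline Y,
\]
where $i$ is the group of $a$. Its two terms are uncorrelated, so $\Var\overline W=\sigma^2+o(v^2)$ by (\ref{eq:varYbar}). Recall that $\sigma\ge\sigma_0\ge cv$. By (\ref{eq:varY}), $\E W(\omega)^2\le C\sigma^2$ for every split. Given the data, the $W(\omega_b)$ are i.i.d.\ with mean $\overline W$, and so
\[
\E\Big\{\frac1B\sum_bW(\omega_b)-\overline W\Big\}^2\le C\sigma^2/B=o(\sigma^2).
\]

It remains to check (\ref{eq:cltcond}) for $\overline W/\sigma$. Lemma \ref{lem:Y} covers the quadratic part. The linear part has $\ell_a=2\mathcal J_i^\T R_i/(n_i\sigma)$ and $\|\ell\|\le1$. Since $Q$ commutes with $G$, we have $\|R_i\|_F^2=(QGQ)_{ii}\le G_{ii}$. Thus $\|\ell_a\|^2\le C\tau_ig_i/\sigma^2\le C\tau/v\to0$. Lemma \ref{lem:clt} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bal}]
In a balanced design $G_{ii}\asymp p$, so $g_i\asymp p/n$ and $v\asymp p\sqrt q/n$. The sum in Assumption \ref{A2} is $O(q(p+d_0)/n^2)=o(v^2)$. Next, $\sum_iQ_{ii}^2\ge(q-d_0)^2/q$ gives $\sigma_0\ge cv$. Finally $h\ge e_{d_0-1}/e_{d_0}\ge1/e_1\ge c/(pq)$, so that
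\[
\max_i\frac{g_i}{n_iv}\le\frac C{n\sqrt q}\le Chv .
\]
This proves the first claim.

If $d_0$ is fixed, then $q>d_0$ implies $d_0\le(1-1/k)q$. If also $M_p^{(d_0)}\ge c$, then $e_{d_0}\ge c(pq)^{d_0}$, while $e_{d_0-1}\le e_1^{d_0-1}\le C(pq)^{d_0-1}$. Hence $hv\le C/(n\sqrt q)\to0$, and $\kappa$ is bounded.
\end{proof}

\section{Proof of Theorem \ref{thm:nec}}\label{app:nec}

Under $H_0$ with fixed $d_0$, we have $h\asymp1/\lambda_{d_0}$. The stated condition is therefore $hv\to0$, and it is sufficient by Corollary \ref{cor:bal}.

For necessity, put $W=U_k/(e_{d_0}\sigma_0)$ and $\mu_p=\E(W^2\mid\omega_1,\ldots,\omega_B)$. Assumptions \ref{A1} and \ref{A2} hold, and $\sigma_0\asymp v$, by the proof of Corollary \ref{cor:bal}. We first show that, uniformly in the splits,
\begin{equation}\label{eq:lower}
\mu_p\ge1-o(1)+c(hv)^2 .
\end{equation}

Fix the splits. Since $M^{[k]}=0$, the terms $F_{j0}$ and $F_{0l}$ in (\ref{eq:F}) vanish. Let $W_2$ be the contribution of the terms $F_{11}$ to $W$. By (\ref{eq:bil}), $W_2$ differs from $(B\sigma_0)^{-1}\sum_bY(\omega_b)$ by $o(1)$ in $L^2$. By (\ref{eq:varYbar}) and the Cauchy--Schwarz inequality, $\E W_2^2\ge1-o(1)$. Each $F_{jl}$ is a sum of multilinear functions of $j+l$ distinct $\xi_a$'s. Hence $W-W_2$ is orthogonal to $W_2$.

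In a regular Gaussian design, $\cC_i=2\cS_i$ has a bounded inverse. Put
\[
\psi_i=\sum_{a\ne a'\text{ in group }i}\langle\cC_i^{-1}\xi_a,\cC_i^{-1}\xi_{a'}\rangle,\qquad \Psi=\sum_{i<j}\psi_i\psi_j .
\]
Then $\Psi$ is orthogonal to $W_2$. Also $\E\psi_i^2=2n_{ii}\tr\cC_i^{-2}$, so $\E\Psi^2\le Cq^2n^4N^2$. For every split, $\psi_i$ is orthogonal to constants and to linear functions of $(E_i,E_i')$, and
\[
\E\{\psi_i\langle X,E_i\rangle\langle X',E_i'\rangle\}=2\langle X,X'\rangle\qquad(X,X'\in\cH).
\]
Thus only the part of $e_k(\widehat G)$ that is multilinear in exactly $E_i,E_i',E_j,E_j'$ correlates with $\psi_i\psi_j$. This gives
\[
\E\{e_k(\widehat G)\Psi\}=4\sum_{i<j}\sum_{s,t}\big\|\Gamma_2\{(\varepsilon_i\wedge\varepsilon_j)\otimes(\phi_s\wedge\phi_t)\}\big\|^2=8\|\Gamma_2\|_F^2 .
\]
By (\ref{eq:coord}) and Lemma \ref{lem:pop}(iv),
\[
\|\Gamma_2\|_F^2=e_{d_0-1}\binom{q-d_0+1}2\binom{N-d_0+1}2\ge c\,he_{d_0}q^2N^2 .
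\]
Therefore
\[
\E(W-W_2)^2\ge\frac{(\E W\Psi)^2}{\E\Psi^2}\ge\frac{ch^2q^2N^2}{n^4v^2}\ge c(hv)^2,
\]
which proves (\ref{eq:lower}).

Now suppose that $W\dto\cN(0,1)$. Given the splits, $W$ is a polynomial of degree at most $4k$ in Gaussian variables. By (F3), the sequence $(\mu_p)$ is tight. Given $\epsilon>0$, choose $A$ with $\P(\mu_p\le A)\ge1-\epsilon$ for all $p$. By (F3) again, $W1\{\mu_p\le A\}$ is bounded in $L^4$. Hence $\limsup\E[W^21\{\mu_p\le A\}]\le1$. With (\ref{eq:lower}) this gives $(1-\epsilon)\{1+c\limsup(hv)^2\}\le1$. Letting $\epsilon\downarrow0$ shows that $hv\to0$. \qed

\section{Proofs of Theorems \ref{thm:var} and \ref{thm:pw}}\label{app:var}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Since $\delta\le\Delta=O(v)$, we have $h\delta\to0$. Lemma \ref{lem:pop} gives $\kappa\to1$, $h_1\le4h$ eventually, and $\delta=\Delta+o(v)$. By (\ref{eq:Rnorm}), the linear term in (\ref{eq:LY}) has variance $O(\tau\delta)=o(v^2)$, and likewise $\sigma/\sigma_0\to1$. In view of Theorem \ref{thm:AN}, only the claim about $\widehat V$ needs proof.

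\emph{Step 1: variation between splits.} Put $D_b=\{Y(\omega_b)-\overline Y\}/v$. By (\ref{eq:lin}),
\begin{equation}\label{eq:Db}
e_k(\widehat G(\omega_b))/e_{d_0}=\delta+\overline Y+vD_b+r_b,\qquad \max_b\E r_b^2=o(v^2).
\end{equation}
By Lemma \ref{lem:Y}, the variance of $vD_b$ given the splits is the constant $\varsigma^2=\Var Y(\omega)-\Var\overline Y\le Cv^2$. Pass to a subsequence on which $\varsigma/v\to\varsigma_0$.

Let $\vartheta$ be the right side of (\ref{eq:covY}) at $(\omega_1,\omega_2)$. The conditional covariance of $vD_1$ and $vD_2$ is $\vartheta-\Var\overline Y=\vartheta-\E\vartheta$. The overlaps $o_i^{st}$ are independent across groups and are at most $3/n_i$. Their numerators are hypergeometric, so $\Var o_i^{st}\le Cn_i^{-3}$. The Efron--Stein inequality over groups, together with (\ref{eq:schur}), gives
\[
\Var\vartheta\le C\sum_i\frac1{n_i}\Big(g_i\sum_jQ_{ij}^2g_j\Big)^2\le Cv^3\max_i\frac{g_i}{n_i}=o(v^4).
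\]
Applying Lemma \ref{lem:clt} conditionally to linear combinations of $D_1$ and $D_2$, we get $(D_1,D_2)\dto\cN(0,\varsigma_0^2I_2)$.

We now use Hoeffding's argument with two independent randomizations \cite{Hoe}. The $D_b$ are exchangeable. So for fixed $A$, the variance of $B^{-1}\sum_b\min(D_b^2,A)$ tends to zero. Since $\E D_1^2\to\varsigma_0^2$, the variables $D_1^2$ are uniformly integrable. Letting $A\to\infty$ yields $B^{-1}\sum_bD_b^2\to\varsigma_0^2$ in probability. Also $\E(B^{-1}\sum_bD_b)^2\le C/B\to0$.

The errors $r_b$ in (\ref{eq:Db}) change the empirical standard deviation by at most $(B^{-1}\sum_br_b^2)^{1/2}=o_P(v)$. The first term of $\widehat V$ is therefore $e_{d_0}^2\{\varsigma^2+o_P(v^2)\}$.

\emph{Step 2: the missing variance.} By (\ref{eq:varY}) and (\ref{eq:varYbar}),
\[
\Var\overline Y-\varsigma^2=\sum_{i,j}Q_{ij}^2c_{ij}\Big(\frac4{n_{ij}}-\frac1{m_im_j'}\Big).
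\]
For $i\ne j$ the bracket is $O\{(n_i^{-1}+n_j^{-1})/(n_in_j)\}$. Moreover $\sum_{j\ne i}Q_{ij}^2\le Q_{ii}-Q_{ii}^2\le hn_ig_i$ by Lemma \ref{lem:pop}(ii). So the off-diagonal terms contribute $O(hv^3)$.

For $i=j$ the bracket is $\rho_i$. It equals $4/\{n_i^2(n_i-1)\}$ for even $n_i$ and $4/\{n_i(n_i^2-1)\}$ for odd $n_i$, so $0<\rho_i\le8/n_i^3$. Replacing $Q_{ii}^2$ by $1$ thus costs $O(h\sum_ig_i^3)=O(hv^3)$. With Lemma \ref{lem:mom} we obtain
\[
\sigma_0^2=\varsigma^2+2\sum_i\rho_iG_{ii}^2+o(v^2).
\]

\emph{Step 3: the correction.} By Lemma \ref{lem:mom}, $\E\widehat\chi=2\sum_i\rho_iG_{ii}^2+o(v^2)$. Averaging preserves uniform integrability. Hence $\widehat\chi/v^2$ is a weighted sum of independent, uniformly integrable variables, with weights $\rho_iG_{ii}^2/v^2\le8g_i^2/(n_iv^2)$. These weights have a bounded sum, and their maximum tends to zero by Assumption \ref{A3}. Truncation and Chebyshev's inequality give $\widehat\chi-\E\widehat\chi=o_P(v^2)$. Finally, $U_{d_0}/e_{d_0}\to1$ in probability by (\ref{eq:rel0}).

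Together, the three steps give $\widehat V=e_{d_0}^2\{\sigma_0^2+o_P(v^2)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pw}]
By passing to subsequences, we may assume that $\Delta=O(v)$ or $\Delta/v\to\infty$. The first case is covered by Theorem \ref{thm:var}.

In the second case $\delta/v\to\infty$. Otherwise $h\delta\to0$ along a subsequence, and Lemma \ref{lem:pop} would give $v/\delta\le v/\Delta+4hv\to0$ there, a contradiction. By (\ref{eq:rel1}), $e_k(\widehat G(\omega))/e_k\to1$ in $L^2$, uniformly in $\omega$. So $U_k/e_k\to1$ in probability, and the first term of $\widehat V$ is $o_P(e_k^2)$. The second term is $O_P(e_{d_0}^2v^2)=o_P(e_k^2)$. The rejection probability thus tends to one. So does $\Phi(\Delta/\sigma_0-z_\alpha)$, because $\sigma_0\asymp v$.
\end{proof}

\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}

Constants may depend on $\gamma$. We use the matrix $M$ of Appendix \ref{app:lin}, and put $D=M^*-M$.

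\emph{Step 1: perturbation.} Suppose that $\max_i\|D_i\|\to0$ and $\|D\|_F^2=O(v)$. Then $\Delta^*\le\|D\|_F^2$. Since $\lambda_{d_0}/v\to\infty$, Weyl's inequality for singular values gives $\lambda_{d_0}^*\sim\lambda_{d_0}$. The alternative is therefore a regular Gaussian design with $h^*v^*\to0$.

Let $P=I-Q$ and $\Pi$ project onto the column and row spaces of $M$. Let $P^*$ and $\Pi^*$ project onto the leading $d_0$ left and right singular vectors of $M^*$. Then
\[
\|P^*-P\|_F^2=2\|QP^*\|_F^2\le2\|QM^*\|_F^2/\lambda_{d_0}^*\le2\|D\|_F^2/\lambda^*_{d_0}\to0,
\]
and likewise $\|\Pi^*-\Pi\|_F\to0$. Lemma \ref{lem:pop}(ii) gives $\|I-Q^*-P^*\|_F\le2\sum_{l>d_0}\pi_l^*\le2h^*\Delta^*\to0$. Thus $\|Q^*-Q\|_F\to0$. Together with $\max_{i,j}|G_{ij}^*-G_{ij}|=o(p)$, this yields $\sigma_0^*/\sigma_0\to1$. By Theorem \ref{thm:var},
\begin{equation}\label{eq:shift}
T_p\dto\cN(\gamma,1)\quad\text{along every member of }\mathcal A_\gamma,
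\end{equation}
which proves (i).

We also need a formula for $\Delta^*=\|(I-P^*)(M+D)(I-\Pi^*)\|_F^2$. Both $(I-P^*)M$ and $M(I-\Pi^*)$ have Frobenius norm at most $2\|D\|_F$. Using $M=MM^+M$, with $M^+$ the pseudoinverse, we get $\|(I-P^*)M(I-\Pi^*)\|_F\le4\|D\|_F^2\lambda_{d_0}^{-1/2}=o(\sqrt v)$. Hence
\begin{equation}\label{eq:Dstar}
\Delta^*=\|QD(I-\Pi)\|_F^2+o(v).
\end{equation}

\emph{Step 2: the prior.} Let $Z$ be a standard Gaussian element of $\R^q\otimes\cH$, and put
\[
H=QZ,\qquad t^2=\frac{2\gamma}{\sigma_0},\qquad D_i=\frac{2t}{n_i}\Sigma_iH_i\Sigma_i,\qquad \Theta_i=\Sigma_i^{-1/2}D_i\Sigma_i^{-1/2}.
\]
Note that $t^4qp^2/n^2\asymp1$. Let $\mathcal B=(Q\otimes I)(\bigoplus_i\cC_i/n_i)(Q\otimes I)$, so that $QD=t\mathcal BZ$. We have $\|\mathcal B\|\le C/n=o(v)$. As $n\to\infty$, (\ref{eq:varYbar}) gives
\[
\|\mathcal B\|_F^2=\sum_{i,j}\frac{Q_{ij}^2c_{ij}}{n_in_j}\sim\frac{\sigma_0^2}2 .
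\]
By Chebyshev's inequality, $\|QD\|_F^2/\sigma_0\to\gamma$ in probability. Also $\E\|D\Pi\|_F^2\le Ct^2q/n^2=o(v)$ and $\|D\|_F^2\le Ct^2\|Z\|_F^2/n^2$. The variable
\[
\Xi=\sum_i\frac{t^2}{n_i}\{(\tr D_i)^2+\|D_i\|_F^2\}
\]
has mean $O(1/n)$. Each $H_i$ is $Q_{ii}^{1/2}$ times a standard Gaussian element of $\cH$, so (F4) and a union bound control $\max_i\|H_i\|$.

Consequently, for some $\epsilon_p\to0$ and for $\zeta^2=C(p+\log q)/(np\sqrt q)\to0$, the event
\[
\Omega=\Big\{\max_i\|\Theta_i\|\le\zeta,\quad\|D\|_F^2\le Cv,\quad\Big|\frac{\|QD(I-\Pi)\|_F^2}{\sigma_0}-\gamma\Big|\le\epsilon_p,\quad\Xi\le n^{-1/2}\Big\}
\]
has probability tending to one. Our prior is the law of $(\Sigma_i+D_i)_i$ given $\Omega$. By (\ref{eq:Dstar}), every sequence of points chosen from $\Omega$ belongs to $\mathcal A_\gamma$. So (\ref{eq:shift}) holds uniformly on $\Omega$, and hence under the mixture.

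\emph{Step 3: the second moment.} Let $L_p$ be the likelihood ratio of the mixture to the null, and let $\E_0$ denote expectation under the null. In this step a prime marks an independent copy of $Z$ and of its functions. Gaussian integration gives
\[
\E_0L_p^2=\P(\Omega)^{-2}\,\E\Big[1_{\Omega\cap\Omega'}\prod_i\det(I-\Theta_i\Theta_i')^{-n_i/2}\Big].
\]
On $\Omega\cap\Omega'$, the logarithm of the product is $X_1+X_2+O(nqp\zeta^6)$, where
\[
X_1=\sum_i\frac{n_i}2\tr(\Theta_i\Theta_i')=t^2\langle Z,\mathcal BZ'\rangle,\qquad
X_2=\sum_i\frac{n_i}4\tr\{(\Theta_i\Theta_i')^2\}=\sum_i\frac{t^2}{n_i}\tr(H_iD_i'H_iD_i').
\]
The remainder is $O\{(p+\log q)^3/(n^2p^2\sqrt q)\}$, which tends to zero because $p=o(n^2\sqrt q)$. For fixed $s>0$,
\[
\E e^{sX_1}=\det(I-s^2t^4\mathcal B^2)^{-1/2}\to e^{s^2\gamma^2}.
\]
Given $Z'$ in $\Omega'$, the variable $X_2$ is a quadratic form in $Z$. Its trace is at most $\Xi'\le n^{-1/2}$, and its squared Frobenius norm is at most $\sum_it^4\|D_i'\|_F^4/n_i^2\le C\zeta^4$. Hence $\E[1_{\Omega'}e^{sX_2}]\le1+o(1)$ for every fixed $s>0$. Apply H\"older's inequality with exponent $s>1$ on $e^{X_1}$, and then let $s\downarrow1$. We obtain
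\begin{equation}\label{eq:chi}
\limsup\E_0L_p^2\le e^{\gamma^2}.
\end{equation}

\emph{Step 4: conclusion.} Let $\chi$ be standard normal and $L(x)=e^{\gamma x-\gamma^2/2}$, so that $\E L(\chi)^2=e^{\gamma^2}$. Under the null, $T_p\dto\chi$. By Step 2, for bounded continuous $f$,
\[
\E_0\{L_pf(T_p)\}\to\E f(\chi+\gamma)=\E\{L(\chi)f(\chi)\}.
\]
With (\ref{eq:chi}) this gives $\limsup\E_0\{L_p-f(T_p)\}^2\le\E\{L(\chi)-f(\chi)\}^2$, and the right side can be made arbitrarily small. Hence $\E_0(L_p-A)_+\to\E(L(\chi)-A)_+$ for every $A$.

Take $A=L(z_\alpha)$. Any sequence of tests $\varphi_p$ with $\E_0\varphi_p\le\alpha+o(1)$ has average power
\[
\E_0(\varphi_pL_p)\le A\,\E_0\varphi_p+\E_0(L_p-A)_+\le\E[L(\chi)1\{\chi>z_\alpha\}]+o(1)=\Phi(\gamma-z_\alpha)+o(1).
\]
For each $p$, choose a point of $\Omega$ at which the power does not exceed this average. The resulting sequence belongs to $\mathcal A_\gamma$, which proves (ii). \qed

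\end{document}
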